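\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{sassumption}{Standing Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\boldsymbol{R}}
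\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\seeapp}{\noindent\emph{Proof.} See Appendix~\ref{app}.\hfill$\square$\medskip}

\title{Privacy Analysis of the Dense Cost in Cloud-based MPC:\\
Sharp Horizon Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outsourcing model predictive control (MPC) in dense form gives a service provider (Cloud) a quadratic cost with a Hessian $H$ and a state-coupling matrix $F$. Under an observability condition, these matrices are known to reveal a stable plant as the prediction horizon $N$ tends to infinity. We ask at which finite horizon they reveal the plant. We consider exact data, positive definite stage weights, and controllable plants with $n$ states, $m$ inputs and a non-singular state matrix.
For $H$ alone we give a formula, valid for every such plant and cost, for the smallest horizon at which the plant is determined up to a change of coordinates. This horizon is the controllability index plus two if the terminal weight is zero or equals the state weight. It is at least $2\lceil n/m\rceil$ for the Riccati and Lyapunov terminal weights.
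For the pair $(H,F)$, the privacy of the poles is lost in a single step. For every single-input plant and almost every multi-input plant, all real characteristic polynomials with nonzero roots are consistent with $(H,F)$ if $N\le\lceil n/m\rceil$. For almost all weights, one more step determines the system matrices exactly.
Finally, we consider problems with input bounds only, masked by a secret affine transformation and a secret permutation of the constraints. For almost all plants and weights, the masked Hessian and constraint matrix still reveal the plant from $N=\lceil n/m\rceil+2$ on, up to coordinates, the sign of the state matrix, and the order and signs of the inputs.
\end{abstract}

\section{Introduction}

A plant owner who delegates the online optimization of model predictive control (MPC) to Cloud has to describe the optimization problem to it. That description is built from a model of the plant, which may be confidential and is also useful for designing attacks. Three kinds of protection are common: adding noise \cite{cortes}, computing on encrypted data \cite{alexandru}, and replacing the problem by a randomly transformed equivalent one \cite{weeraddana,sultangazin}. The last is exact and cheap, but the transformed programs have invariants that Cloud can exploit \cite{binfet}.

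Hosseinalizadeh, Schl\"uter, Schulze Darup and Monshizadeh \cite{HSSM} studied how much protection comes from eliminating the states, that is, from passing to the dense form of MPC. They showed that the matrices of the output constraints expose the dynamics. When these are absent or concealed, the cost matrices $H$ and $F$ remain. For this case, \cite[Thms.~4 and 5]{HSSM} recover the dynamics of a Schur stable plant in the limit $N\to\infty$ of the prediction horizon, under an observability condition. At finite horizons their estimate is approximate, and its error in their simulations decreases as $N$ grows. This suggests that a designer can trade privacy against horizon length gradually. We ask whether that is so: \emph{how long can the horizon be before the cost gives the plant away?}

Two other lines of work are related. Inverse optimal control infers a cost from optimal trajectories or first inputs, with known dynamics \cite{zhang,jin} or unknown dynamics \cite{yu}. Its data are solutions of the problem, whereas our data are the coefficients of the condensed problem. The block Toeplitz structure of $H$ for suitable terminal weights has been used for preconditioning \cite{mcinerney}. To our knowledge, neither line determines the horizons at which $H$ or $(H,F)$ identifies the plant.

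Our starting point is classical. Matrices generated by time-invariant state-space models differ from their diagonal shifts by matrices of low rank \cite{morf,kailath}. We also use the Hankel factorization of realization theory \cite{ho,tether}.

\medskip
\noindent\emph{Contribution.}
Consider a controllable plant $(A,B)$ with $n$ states, $m$ inputs, controllability index $\nu$ and non-singular $A$, together with positive definite stage weights. Put $\ell=\lceil n/m\rceil$. No stability is assumed.
\begin{enumerate}[(1)]
\item For every such plant and cost, we find the exact horizon $N^*$ from which $H$ alone determines $(A,B)$ up to similarity (Theorem~\ref{thm:H}). Below $N^*$ we construct a continuum of other plants with the same Hessian. If the terminal weight is zero or equals the state weight, then $N^*=\nu+2$. For single-input plants, the Riccati and Lyapunov terminal weights raise $N^*$ from $n+2$ to at least $2n+1$.
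\item For the pair $(H,F)$ there is no gradual trade-off (Theorem~\ref{thm:HF}). For all single-input and almost all multi-input plants, $(H,F)$ is consistent with \emph{every} real characteristic polynomial with nonzero roots when $N\le\ell$. For almost all weights it determines $A$ and $B$ exactly when $N\ge\ell+1$. The recovery uses only linear algebra.
\item Suppose that only the inputs are bounded, so that the constraint matrix does not depend on the plant. For almost all plants and weights, the mechanism of \cite[Sec.~5.2]{HSSM}, an affine transformation followed by a permutation, does not raise the threshold $\ell+2$ of the Hessian. It adds only an explicit finite ambiguity (Theorem~\ref{thm:mask}).
\end{enumerate}

\noindent\emph{Organization:}
Section~\ref{sec:problem} states the problem. Sections~\ref{sec:H} and \ref{sec:HF} treat a Cloud that knows $H$ and $(H,F)$, respectively, and Section~\ref{sec:mask} treats the masked problem. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

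\medskip
\noindent\emph{Notation:}
We write $\col(\cdot)$ for vertical stacking, $X^\dagger$ for the Moore--Penrose inverse, $\otimes$ for the Kronecker product and $e_j$ for the $j$th unit vector. A signed permutation matrix is a permutation matrix in which some ones may be replaced by $-1$. The pairs $(A,B)$ and $(T^{-1}AT,T^{-1}B)$ are called similar. ``Almost all'' refers to Lebesgue measure. Secret keys are bold.

\section{Problem formulation}\label{sec:problem}

The plant owner (Plant) controls the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\end{equation}
with the cost
\begin{equation}\label{eq:cost}
x_N^\top Px_N+\sum_{k=0}^{N-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big).
\end{equation}
With $z=\col(u_0,\dots,u_{N-1})$, eliminating the states turns \eqref{eq:cost} into
\begin{equation}\label{eq:dense}
\tfrac12 z^\top Hz+x_0^\top Fz
\end{equation}
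plus a term that does not depend on $z$.

We call $\theta=(A,B,Q,R,P)$ a \emph{tuple of order $n$} if the matrices have these dimensions and $Q,R,P$ are symmetric. Every tuple has matrices $H$ and $F$, which are polynomial in its entries. The change of coordinates $x=T\bar x$ leaves $H$ unchanged and replaces $F$ by $T^\top F$. A tuple is \emph{admissible} if $(A,B)$ is controllable, $A$ is non-singular, $Q\succ0$, $R\succ0$ and $P\succeq0$.

\begin{sassumption}
The true tuple is admissible. Cloud knows this, the form of \eqref{eq:sys}--\eqref{eq:dense}, and the integers $n,m,N$.
\end{sassumption}

The conditions on $(A,B,R,P)$ are those used for the dense form in \cite{HSSM}. That paper also allows a singular $Q$. We use $Q\succ0$ only to construct alternative plants and in parts (i) and (ii) of Corollary~\ref{cor:terminal}.

\begin{definition}[Cloud model]
Cloud follows the protocol, receives exact data and may compute on them without restriction. An admissible tuple of order $n$ is \emph{consistent} with the data if it can generate them. The data \emph{determine} a quantity if that quantity is the same for all consistent tuples.
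\end{definition}

\begin{problem}\label{prob}
Find the horizons $N$ at which the plant is determined by (I) the Hessian $H$, (II) the pair $(H,F)$, and (III) the Hessian and the matrix of the input bounds after a secret affine transformation and permutation.
\end{problem}

Throughout, we use
\[
\cC_k=\begin{bmatrix}B&AB&\cdots&A^{k-1}B\end{bmatrix},\qquad
\cR_k=\im\cC_k,\qquad \cR_0=\{0\}.
\]
The controllability index $\nu$ is the least $k$ with $\cR_k=\R^n$. It satisfies $\nu\ge\ell\coloneqq\lceil n/m\rceil$.

\section{Privacy analysis when Cloud knows $H$}\label{sec:H}

\subsection{The shifted Hessian}

It is convenient to count time backwards from the end of the horizon. Put $v_a=u_{N-1-a}$ and $v=\col(v_0,\dots,v_{N-1})$, and write \eqref{eq:dense} as $v^\top hv+2x_0^\top fv$. Thus $h=[h_{ab}]$ and $f=[f_0\ \cdots\ f_{N-1}]$ are $H/2$ and $F/2$ with their blocks in reverse order. Define
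\[
Y_0=P,\qquad Y_{b+1}=Q+A^\top Y_bA,\qquad D=Q+A^\top PA-P.
\]
For a matrix $X$ with $N\times N$ blocks of size $m\times m$, let $\Gamma(X)$ be the matrix with blocks
\[
\Gamma(X)_{ab}=X_{a,b+1}-X_{a-1,b},\qquad 0\le a\le N-1,\quad 0\le b\le N-2,
\]
where $X_{-1,b}=0$. A symmetric $X$ is determined by $X_{00}$ and $\Gamma(X)$.

\begin{lemma}\label{lem:shift}
For every tuple,
\begin{equation}\label{eq:blocks}
h_{ab}=h_{ba}^\top=\delta_{ab}R+(A^{a-b}B)^\top Y_bB\quad(a\ge b),\qquad
f_b=(A^{N-b})^\top Y_bB .
\end{equation}
The first formula does not involve $N$, and we use it to define $h_{ab}$ for all $a,b\ge0$. Then
\begin{equation}\label{eq:shift}
h_{00}=R+B^\top PB,\qquad h_{0,b+1}=B^\top PA^{b+1}B,\qquad
h_{a+1,b+1}-h_{ab}=(A^aB)^\top DA^bB .
\end{equation}
In particular,
\begin{equation}\label{eq:Gamma}
\Gamma(h)=\begin{bmatrix}B^\top PA\\ \cC_{N-1}^\top D\end{bmatrix}\cC_{N-1},
\qquad \rank\Gamma(h)\le n .
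\end{equation}
\end{lemma}
\seeapp

Once the plant is known, the uncertainty about the weights is the one found in \cite[Thm.~2]{HSSM}. The next lemma obtains it from $H$ alone.

\begin{lemma}\label{lem:weights}
Let $(A,B)$ be controllable, $A$ non-singular and $N\ge\nu+1$. Two tuples $(A,B,Q,R,P)$ and $(A,B,Q',R',P')$ have the same $H$ if and only if
\[
R'=R,\qquad P'=P+X,\qquad Q'=Q+X-A^\top XA
\]
for a symmetric $X$ with $XB=0$. In that case they also have the same $F$.
\end{lemma}
\seeapp

\subsection{The exact threshold}

By \eqref{eq:Gamma}, the Hessian observes the state through the two matrices $D$ and $B^\top PA$. The states that escape both for $k$ steps form the subspace
\[
\cN_k=\{x\in\R^n \mid DA^jx=0\text{ and }B^\top PA^{j+1}x=0\text{ for }0\le j<k\},
\]
with $\cN_0=\R^n$. The symmetry of $P$ provides further information, through the subspace
\[
\cE=\im B\cap A\cR_{\nu-1}.
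\]
Define
\begin{equation}\label{eq:Nstar}
\kappa=\min\big\{k\ge0\mid \cN_k\cap(P\cE)^\perp=\{0\}\big\},\qquad N^*=\nu+1+\kappa,
\end{equation}
where the minimum of the empty set is $\infty$. Since $\dim\cE\le\dim\cR_{\nu-1}<n$, we have $\kappa\ge1$.

\begin{theorem}\label{thm:H}
For every admissible tuple, $H$ determines $(A,B)$ up to similarity if and only if $N\ge N^*$. More precisely:
\begin{enumerate}[(i)]
\item If $N\ge N^*$, every tuple of order $n$ with the same $H$, admissible or not, has a plant similar to $(A,B)$ and has input weight $R$.
\item If $N<N^*$, there is a continuum of admissible tuples of order $n$ with the same $H$ whose plants are pairwise non-similar.
\end{enumerate}
\end{theorem}
\seeapp

The threshold depends strongly on the terminal weight. Let $\mu=\min\{k\mid\cN_k=\{0\}\}$, which is either at most $n$ or infinite.

\begin{corollary}[Terminal weights]\label{cor:terminal}
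For an admissible tuple the following statements hold.
\begin{enumerate}[(i)]
\item We have $N^*\ge\nu+2$ and $\nu+\mu\le N^*\le\nu+\mu+1$. If $m=1$, then $N^*=n+\mu+1$. If $A$ has no eigenvalue in the open unit disc, then $N^*$ is finite.
\item If $D$ is non-singular, then $N^*=\nu+2$. This holds for almost all weights, and whenever $P=\alpha Q$ with $0\le\alpha\le1$.
\item Suppose that $P$ solves the Lyapunov equation $P=Q+A^\top PA$ or the Riccati equation
\[
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA.
\]
Then $N^*\ge2\ell$, and $N^*\in\{2n+1,\infty\}$ if $m=1$.
\item If $P$ is zero or solves one of these two equations, the threshold remains $N^*$ when Cloud is told which of the three rules was used.
\end{enumerate}
\end{corollary}
\seeapp

\begin{remark}[Explicit recovery]\label{rem:explicit}
Let $D$ be non-singular and $N\ge\nu+2$. By \eqref{eq:Gamma}, $\Gamma(h)$ and $\cC_{N-1}$ have the same row space. Cloud arranges a basis of it as the rows of a matrix $[\hat C_0\ \cdots\ \hat C_{N-2}]$, which then equals $T^{-1}\cC_{N-1}$ for some invertible $T$. Hence
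\[
T^{-1}B=\hat C_0,\qquad
T^{-1}AT=[\hat C_1\ \cdots\ \hat C_{N-2}]\,[\hat C_0\ \cdots\ \hat C_{N-3}]^\dagger .
\]
\end{remark}

\begin{remark}[The infinite-horizon limit]
Let $A$ be Schur stable. As $N\to\infty$, the leading blocks of $H$ and $F$ converge to those for the terminal weight $\bar Y=Q+A^\top\bar YA$, for which $D=0$. The observability of $(A,B^\top\bar Y)$ assumed in \cite[Thm.~4]{HSSM} is the condition $\mu<\infty$ for this weight. Taking the limit therefore discards the term $D$, which is responsible for the short threshold in Corollary~\ref{cor:terminal}(ii).
\end{remark}

\section{Privacy analysis when Cloud knows $H$ and $F$}\label{sec:HF}

At $N=\nu+1$ the Hessian never determines the plant. We now show that adding $F$ almost always closes the gap. Let $Z$ be the block shift on $\R^{Nm}$ given by $(Zv)_0=0$ and $(Zv)_a=v_{a-1}$. From its data, Cloud can compute the subspace
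\begin{equation}\label{eq:K}
\cK=\{v\in\R^{Nm}\mid (Z^kh-hZ^k)v\in\im f^\top\text{ for }k=1,\dots,N-1\}.
\end{equation}
For the converse result we need a mild condition on the plant.

\begin{definition}
A controllable pair $(A,B)$ is \emph{regular} if $\cC_{\nu-1}$ has full column rank and there is a vector $q\perp\cR_{\nu-1}$ such that $(A,q^\top)$ is observable. For $\nu=1$ the first condition is void.
\end{definition}

\begin{lemma}\label{lem:regular}
A regular pair has $\nu=\ell$. Every controllable pair with $m=1$ is regular. For any $n$ and $m$, almost every pair is regular.
\end{lemma}
\seeapp

\begin{theorem}\label{thm:HF}
Let $(A,B)$ be controllable and $A$ non-singular.
\begin{enumerate}[(i)]
\item Let $(A,B)$ be regular and $N\le\ell$, and take any $Q\succ0$, $R\succ0$, $P\succeq0$. For every real monic polynomial $\chi$ of degree $n$ with $\chi(0)\ne0$, there is an admissible tuple with the same $H$, $F$ and $R$ whose state matrix has characteristic polynomial $\chi$.
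\item Let $N\ge\nu+1$. For almost all weights,
\begin{equation}\label{eq:test}
\rank F=n\qquad\text{and}\qquad\dim\cK=Nm-n .
\end{equation}
Whenever \eqref{eq:test} holds, we have $\cK=\ker\cC_N$, and every tuple of order $n$ with the same $(H,F)$ has the same $A$, $B$ and $R$.
\end{enumerate}
\end{theorem}
\seeapp

Part (i) is global: from $(H,F)$ at $N=\ell$, Cloud cannot even tell whether a regular plant is stable. One step later it almost always knows the plant in its original coordinates. Cloud can check \eqref{eq:test} from the data, and the proof recovers $(A,B)$ by solving linear equations. For $m=1$ the required horizon is $N>n$. This is the horizon at which \cite[Thm.~2]{HSSM} recovers the plant with the help of the output constraints.

\begin{remark}[Scope of the privacy statements]
Theorem~\ref{thm:H}(ii) and Theorem~\ref{thm:HF}(i) concern the matrices named in them. Output constraints, a record of closed-loop states, or further knowledge of the weights can reveal more. The recovery statements remain valid when Cloud has such additional information.
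\end{remark}

\section{Privacy analysis of affine transformation and permutation}\label{sec:mask}

Suppose that the only constraints are $u_{\min}\le u_k\le u_{\max}$. They read $Gz\le W$ with $G=\col(I_{Nm},-I_{Nm})$. In the mechanism of \cite[Sec.~5.2]{HSSM}, Plant substitutes $z=\bR\zeta+\br$ with an invertible $\bR$ and reorders the constraints by a permutation matrix $\bP$. Among the data of the transformed program, Cloud receives
\begin{equation}\label{eq:masked}
\tilde H=\bR^\top H\bR,\qquad \tilde G=\bP G\bR .
\end{equation}
A tuple is now consistent if it generates $(\tilde H,\tilde G)$ under some keys.

Without $\bP$, the matrix $\tilde G$ displays $\bR$ \cite[Prop.~1]{HSSM}. With $\bP$, it displays the rows of $\bR$ up to order and sign, so Cloud learns $S^\top hS$ for an unknown signed permutation matrix $S$. This destroys the time order on which $\Gamma$ depends.

We call $S$ \emph{trivial} if
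\begin{equation}\label{eq:trivial}
S=\diag(1,\epsilon,\dots,\epsilon^{N-1})\otimes S_0,
\end{equation}
where $\epsilon=\pm1$ and $S_0$ is an $m\times m$ signed permutation matrix. Trivial matrices cannot be detected. Indeed, by \eqref{eq:blocks}, $S^\top hS$ is then the matrix $h$ of the tuple
\begin{equation}\label{eq:twin}
(\epsilon A,\;BS_0,\;Q,\;S_0^\top RS_0,\;P).
\end{equation}
The next lemma shows that every other $S$ violates the rank bound in \eqref{eq:Gamma} for some tuple.

\begin{lemma}\label{lem:rigid}
Let $N\ge\ell+2$ and let $S$ be a signed permutation matrix of size $Nm$. If $\rank\Gamma(S^\top hS)\le n$ for the matrix $h$ of every tuple of order $n$, then $S$ is trivial.
\end{lemma}
\seeapp

\begin{theorem}\label{thm:mask}
Suppose that only the inputs are bounded and that Cloud knows one pair $(\tilde H,\tilde G)$ as in \eqref{eq:masked}.
\begin{enumerate}[(i)]
\item Let $N\ge\ell+2$. For almost all admissible tuples and all keys, the plants of the consistent tuples are exactly those similar to $(\epsilon A,BS_0)$, where $\epsilon=\pm1$ and $S_0$ is a signed permutation matrix.
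\item Let $N\le\ell+1$. For every admissible tuple, a continuum of pairwise non-similar plants is consistent with $(\tilde H,\tilde G)$.
\end{enumerate}
\end{theorem}
\seeapp

In case (i) Cloud learns the poles up to one common sign. Renewing the keys does not help, because one program suffices. By comparison, \cite[Thm.~6]{HSSM} uses a sequence of programs with the same $(\bR,\br)$ and a rank condition on their solutions. Unlike Theorem~\ref{thm:H}, part (i) excludes a null set of tuples, so it makes no claim about special choices such as $P=0$.

\begin{remark}[Computational effort]
Cloud need not try all $2^{Nm}(Nm)!$ signed permutations. It can guess the positions and signs of the entries of $v_0,\dots,v_{\ell+1}$, which takes at most $(2Nm)^{(\ell+2)m}$ trials. In each trial it computes a plant as in Remark~\ref{rem:explicit}, solves the linear equations \eqref{eq:blocks} for the weights, and compares the full Hessian of this tuple with the data. For almost all tuples the diagonal entries of $h$ are distinct, so the comparison amounts to sorting the diagonal and matching signs. The number of arithmetic operations is thus polynomial in $N$ for fixed $n$ and $m$. We do not claim a bound polynomial in $n$.
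\end{remark}

\section{Numerical examples}\label{sec:examples}

\subsection{A double integrator}
Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=P=I_2,\qquad R=1,
\]
so that $\nu=\ell=2$. For $N=4$,
\[
h=\begin{bmatrix}2&1&1&1\\1&4&4&5\\1&4&9&11\\1&5&11&19\end{bmatrix},\qquad
\Gamma(h)=\begin{bmatrix}1&1&1\\2&3&4\\3&5&7\\4&7&10\end{bmatrix}.
\]
The kernel of $\Gamma(h)$ is spanned by $\col(1,-2,1)$, the coefficient vector of the characteristic polynomial $(\lambda-1)^2$. With the Riccati terminal weight in place of $I_2$, Corollary~\ref{cor:terminal} gives $N^*=5$ instead of $4$.

For $N=3$, $h$ is the leading $3\times3$ submatrix and does not determine the plant. However,
\[
f=\begin{bmatrix}0&1&3\\1&5&11\end{bmatrix},
\]
and the conditions in \eqref{eq:K} become $v_2-v_0=0$ and $v_0+v_1+v_2=0$. They again give $\col(1,-2,1)$.

For $N=2$, $h$ is the leading $2\times2$ submatrix, $f_0=\col(0,1)$ and $f_1=\col(1,4)$. The same data are generated by $R'=1$ and
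\[
A'=\begin{bmatrix}3&5\\-2&-3\end{bmatrix},\quad
B'=\begin{bmatrix}2\\-1\end{bmatrix},\quad
Q'=\begin{bmatrix}5&8\\8&13\end{bmatrix},\quad
P'=\begin{bmatrix}1&2\\2&5\end{bmatrix},
\]
an oscillator with poles $\pm\mathrm{i}$.

\subsection{The quadruple-tank process}
The case study in \cite[Sec.~6]{HSSM} has $n=4$, $m=2$, $Q=2I_4$ and $P=0$. Its input matrix is $B=\Psi B_c$, where $B_c=[b_{ij}]$ is the continuous-time input matrix and $\Psi$ is invertible and commutes with $A=[a_{ij}]$. By column operations, $[B_c\ \ AB_c]$ is singular if and only if
\[
(a_{11}-a_{44})(a_{22}-a_{33})\,b_{11}b_{22}=a_{13}a_{24}\,b_{32}b_{41}.
\]
For the parameters used there, the two sides are about $1.8\cdot10^{-7}$ and $7.4\cdot10^{-6}$. Hence $\nu=2$, and Corollary~\ref{cor:terminal}(ii) gives $N^*=4$. The estimator of \cite{HSSM} uses $H$ and $F$ and has an error below $5\%$ at $N=50$. In exact arithmetic, $H$ alone determines $(A,B)$ up to similarity at each of the horizons $5$, $20$ and $50$ considered there.

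\section{Conclusion}\label{sec:conclusion}
For every admissible tuple, we have found the horizon from which the dense Hessian determines the plant up to similarity. For almost all tuples this horizon is $\lceil n/m\rceil+2$. It drops by one if Cloud also knows $F$, and below that the two matrices leave the nonzero poles arbitrary. For almost all input-constrained problems, an affine transformation with a permutation adds only a finite ambiguity at and above $\lceil n/m\rceil+2$. These results assume exact data. We have not analyzed the effect of rounding, nor what the masked linear term of the cost reveals at the single horizon $N=\lceil n/m\rceil+1$.

\appendix
\section{Proofs}\label{app}

We use repeatedly that a nonzero real polynomial vanishes only on a null set. To show that a polynomial in the entries of a tuple is nonzero, we may evaluate it at a tuple that is not admissible.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
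The input $v_b$ contributes $Bv_b$ to $x_{N-b}$ and nothing to earlier states. For $a\ge b$, the input $v_a$ contributes $A^{a-b}Bv_a$ to $x_{N-b}$, and the initial state contributes $A^{N-b}x_0$. The cost of a free motion from time $N-b$ to time $N$ is the quadratic form with matrix $Y_b$. This gives \eqref{eq:blocks}.

Next, $Y_1-Y_0=D$ and $Y_{b+2}-Y_{b+1}=A^\top(Y_{b+1}-Y_b)A$. Hence
\begin{equation}\label{eq:Ydiff}
Y_{b+1}-Y_b=(A^b)^\top DA^b .
\end{equation}
Substitution in \eqref{eq:blocks} gives \eqref{eq:shift}, where the case $a<b$ follows by transposition. Formula \eqref{eq:Gamma} restates the last two identities of \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Suppose that the Hessians agree, and put $X=P'-P$. Since $\cC_{N-1}$ has full row rank, \eqref{eq:Gamma} gives $B^\top XA=0$ and $D'=D$. The first equation means $XB=0$, and the second means $Q'=Q+X-A^\top XA$. The block $h_{00}$ then gives $R'=R$.

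Conversely, these relations imply $Y_b'=Y_b+X$ for all $b$, by induction. As $XB=0$, both formulas in \eqref{eq:blocks} are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
We use two facts. The matrix $h$ for a shorter horizon is a leading submatrix of the one for a longer horizon. Moreover,
\begin{equation}\label{eq:span}
\im B+A\cR_{\nu-1}=\cR_\nu=\R^n .
\end{equation}

(i) We may assume $N=\nu+1+\kappa$. If $x\in\cN_{\kappa+1}$, then $Ax\in\cN_\kappa$ and $B^\top PAx=0$. Since $\cE\subseteq\im B$, this gives $Ax\in\cN_\kappa\cap(P\cE)^\perp=\{0\}$. Thus
\begin{equation}\label{eq:Nzero}
\cN_{\kappa+1}=\{0\}.
\end{equation}
Put
\[
L=\col(B^\top PA,\ \cC_\nu^\top D),\qquad \cO_j=\col(L,LA,\dots,LA^{j-1}).
\]
Since $\cC_\nu^\top$ is injective, $\ker\cO_j=\cN_j$.

Let $\theta'$ be a tuple of order $n$ with the same $H$. Define $\cC'_\nu$, $L'$ and $\cO'_j$ from $\theta'$ by the same formulas, with the same integer $\nu$. The first $\nu+1$ block rows of \eqref{eq:Gamma} give $LA^bB=L'(A')^bB'$ for $0\le b\le\nu+\kappa-1$. Therefore
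\[
\cO_{\kappa+1}\cC_\nu=\cO'_{\kappa+1}\cC'_\nu .
\]
By \eqref{eq:Nzero}, this matrix has rank $n$. Both sides are thus full-rank factorizations, and they differ by an invertible $n\times n$ matrix. After a change of coordinates in $\theta'$, we may assume $\cC'_\nu=\cC_\nu$ and $\cO'_{\kappa+1}=\cO_{\kappa+1}$. With $E=A'-A$, a comparison of blocks gives
\begin{equation}\label{eq:compare}
B'=B,\qquad B^\top P'A'=B^\top PA,\qquad E\cR_{\nu-1}=\{0\},\qquad \cO_\kappa E=0 .
\end{equation}
The last equation says that $\im E\subseteq\cN_\kappa$.

Put $X=P'-P$. For $\eta\in\cR_{\nu-1}$, \eqref{eq:compare} gives
\[
B^\top XA\eta=B^\top P'A'\eta-B^\top PA\eta=0 .
\]
So $\im B$ and $A\cR_{\nu-1}$ are orthogonal with respect to the symmetric form $X$. A vector $\xi\in\cE$ lies in both subspaces. Hence $X\xi$ is orthogonal to both, and $X\xi=0$ by \eqref{eq:span}. Using $\xi\in\im B$ and \eqref{eq:compare} again, we obtain
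\[
\xi^\top PA=\xi^\top P'A'=\xi^\top PA' .
\]
Thus $\im E\subseteq\cN_\kappa\cap(P\cE)^\perp=\{0\}$, so $A'=A$. Lemma~\ref{lem:weights} gives $R'=R$.

(ii) Put $k=\max\{N-\nu-1,0\}$. Then $k<\kappa$, and it suffices to treat $N=\nu+1+k$. Choose a nonzero $x\in\cN_k\cap(P\cE)^\perp$. We first find $q\ne0$ and $c\in\{0,1\}$ with
\begin{equation}\label{eq:q}
q\perp A\cR_{\nu-1},\qquad c\,q^\top B=x^\top PB .
\end{equation}
If $x^\top PB=0$, take $c=0$ and any nonzero $q$ orthogonal to the proper subspace $A\cR_{\nu-1}$. Otherwise take $c=1$, and let $q^\top$ be the linear functional that equals $x^\top P$ on $\im B$ and vanishes on $A\cR_{\nu-1}$. It is well defined because $x^\top P$ vanishes on the intersection $\cE$ of these subspaces.

For small $t\ge0$, define a tuple with input matrix $B$ by
\begin{equation}\label{eq:decoy}
\begin{aligned}
A_t&=(I+t\,xq^\top)^{-1}A, & P_t&=P+ct\,qq^\top,\\
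R_t&=R-ct\,B^\top qq^\top B, & Q_t&=D+P_t-A_t^\top P_tA_t .
\end{aligned}
\end{equation}
By \eqref{eq:q}, $P_tB=(I+t\,qx^\top)PB$. Consequently,
\begin{equation}\label{eq:kept}
R_t+B^\top P_tB=h_{00},\qquad B^\top P_tA_t=B^\top PA,\qquad Q_t+A_t^\top P_tA_t-P_t=D .
\end{equation}
Moreover,
\[
A_t=A-\frac{t}{1+t\,q^\top x}\,x\,q^\top A,
\]
and $q^\top A$ vanishes on $\cR_{\nu-1}$. Thus $A_t^aB=A^aB$ for $a\le\nu-1$. By induction on $j\ge0$, the columns of $A_t^{\nu+j}B-A^{\nu+j}B$ lie in the span of $x,Ax,\dots,A^jx$. Since $x\in\cN_k$, both $D$ and $B^\top PA$ annihilate $A_t^aB-A^aB$ for all $a\le\nu+k-1=N-2$. By \eqref{eq:Gamma}, \eqref{eq:kept} and the symmetry of $D$, the new tuple has the same $h_{00}$ and $\Gamma(h)$ as the true one. It therefore has the same $H$.

The pair $(A_t,B)$ is controllable because its matrix $\cC_\nu$ does not depend on $t$. Also $A_t$ is non-singular and $P_t\succeq0$, while $Q_t\succ0$ and $R_t\succ0$ for small $t$ by continuity. Finally, a similarity between $(A_s,B)$ and $(A_t,B)$ fixes the columns of $\cC_\nu$ and is thus the identity. Then $A_s=A_t$, which forces $s=t$ because $xq^\top A\ne0$.
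\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:terminal}]
(i) We have $1\le\kappa\le\mu$, and $\mu\le\kappa+1$ by \eqref{eq:Nzero}. If $m=1$, then $\nu=n$ and the vectors $B,\dots,A^{n-1}B$ are independent, so $\cE=\{0\}$ and $\kappa=\mu$.

If $\mu=\infty$, then $\cN_n$ is nonzero, and it is $A$-invariant by the Cayley--Hamilton theorem. Its complexification contains an eigenvector $x$ of $A$, with eigenvalue $\lambda$ say. From $Dx=0$ we get $(1-|\lambda|^2)\,x^*Px=x^*Qx>0$, so $|\lambda|<1$.

(ii) If $D$ is non-singular, then $\cN_1=\{0\}$ and $\kappa=1$. For $P=\alpha Q$ we have $D=(1-\alpha)Q+\alpha A^\top QA\succ0$. In particular, $\det D$ is a nonzero polynomial in the weights.

(iii) The two equations read
\begin{equation}\label{eq:rules}
D=0\qquad\text{and}\qquad D=(B^\top PA)^\top h_{00}^{-1}B^\top PA,
\end{equation}
respectively. In both cases $\cN_1=\ker B^\top PA$, so $\dim\cN_k\ge n-km$ and $\mu\ge\ell$. Now apply (i).

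(iv) By \eqref{eq:kept}, the tuples \eqref{eq:decoy} satisfy whichever equation in \eqref{eq:rules} the true tuple satisfies. If $P=0$, then $c=0$ and $P_t=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For a regular pair, $(\nu-1)m=\dim\cR_{\nu-1}<n\le\nu m$, so $\nu=\ell$.

Let $m=1$ and $0\ne q\perp\cR_{n-1}$. Then $q^\top A^jB=0$ for $j<n-1$ and $q^\top A^{n-1}B\ne0$. The matrix $[q^\top A^{i+j}B]_{i,j=0}^{n-1}$ is therefore non-singular, and $(A,q^\top)$ is observable.

For general $m$, put $r=(\ell-1)m\le n-1$. Let $q$ be the vector of signed maximal minors of the $n\times(n-1)$ matrix $[\cC_{\ell-1}\ \ e_{r+1}\ \cdots\ e_{n-1}]$. It is polynomial in $(A,B)$ and orthogonal to $\cR_{\ell-1}$, and it vanishes unless $\cC_{\ell-1}$ has full column rank. So $(A,B)$ is regular if $\rank\cC_\ell=n$ and $(A,q^\top)$ is observable.

Each of these two conditions is the non-vanishing of a polynomial, so one example of each suffices. Let $A$ be the cyclic shift $e_j\mapsto e_{j+1}$, with indices modulo $n$. If the $i$th column of $B$ is $e_{1+(i-1)\ell}$, then $\rank\cC_\ell=n$. If it is $e_{1+(i-1)(\ell-1)}$, then $q=\pm e_n$ and $(A,q^\top)$ is observable.
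\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HF}(i)]
Here $\nu=\ell\ge N$. We rewrite the data in terms of $M=A^{-1}$. Put $V_j=M^jB$ and
\[
\hat P=(A^N)^\top PA^N,\qquad \hat D=(A^{N-1})^\top DA^{N-1},\qquad \hat Q=(A^{N-1})^\top QA^{N-1}.
\]
Then $\hat Q=\hat D+M^\top\hat PM-\hat P$. By \eqref{eq:blocks} and \eqref{eq:Ydiff},
\begin{equation}\label{eq:backward}
\begin{gathered}
f_0=\hat PV_N,\qquad f_{b+1}=M^\top f_b+\hat DV_{N-1-b}\quad(0\le b\le N-2),\\
h_{ab}=\delta_{ab}R+V_{N-a}^\top f_b\quad(a\ge b).
\end{gathered}
\end{equation}
These identities hold for every tuple with a non-singular state matrix.

\emph{The new plant.} Take $q$ from the definition of regularity and put $w=(A^{\nu-1})^\top q$. Then $w^\top V_j=0$ for $1\le j\le\nu-1$, and $(M,w^\top)$ is observable. By pole placement, there is $p\in\R^n$ such that the eigenvalues of $M'=M+pw^\top$ are the reciprocals of the roots of $\chi$, with multiplicities. Put $A'=(M')^{-1}$ and $B'=A'V_1$. Then
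\[
(M')^jB'=V_j\qquad(1\le j\le\nu).
\]
The columns of $V_1,\dots,V_\nu$ span $\R^n$, so $(A',B')$ is controllable.

\emph{The new weights.} Let $V=[V_{N-1}\ \cdots\ V_1]=M^{N-1}\cC_{N-1}$ and $\Phi=[f_0\ \cdots\ f_{N-2}]$. By regularity, $V$ has full column rank. Put $s^\top=p^\top\Phi V^\dagger$ and $\Pi=I-VV^\dagger$. For $N=1$, take $s=0$ and $\Pi=I$. For $\tau>0$ define
\[
\hat D'=\hat D-ws^\top-sw^\top+\tau\Pi,\qquad
\hat Q'=\hat D'+(M')^\top\hat PM'-\hat P .
\]
Let the new tuple have the weights
\[
R'=R,\qquad P'=\big((M')^{N}\big)^\top\hat P\,(M')^{N},\qquad
Q'=\big((M')^{N-1}\big)^\top\hat Q'\,(M')^{N-1}.
\]
Its hatted matrices are then $\hat P$, $\hat D'$ and $\hat Q'$.

Since $w^\top V=0$ and $\Pi V=0$, we have $\hat D'V=\hat DV-wp^\top\Phi$. Block by block, this says
\[
(M')^\top f_b+\hat D'V_{N-1-b}=M^\top f_b+\hat DV_{N-1-b}\qquad(0\le b\le N-2).
\]
Hence \eqref{eq:backward} gives $f'=f$ by induction on $b$, and then $h'=h$.

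Clearly $P'\succeq0$. Since $M'V=MV$ and $w^\top V=0$, we have $V^\top\hat Q'V=V^\top\hat QV\succ0$. In the orthogonal decomposition $\R^n=\im V\oplus\im\Pi$, the first diagonal block of $\hat Q'$ is thus positive definite. The parameter $\tau$ enters only by adding $\tau I$ to the second diagonal block. By the Schur complement, $\hat Q'\succ0$ for large $\tau$. The new tuple is then admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HF}(ii)]
\emph{Step 1: a commutator identity.}
Take any tuple and any $v\in\R^{Nm}$, and put $x=\cC_Nv$. For $k\ge0$, let $\gamma^k\in\R^{Nm}$ have the blocks $\gamma^k_a=\sum_{b=0}^{N-1}h_{a,b+k}v_b$. By \eqref{eq:shift},
\[
\gamma^{k+1}_0=B^\top PA^{k+1}x,\qquad
\gamma^{k+1}_{a+1}=\gamma^k_a+(A^aB)^\top DA^kx .
\]
Suppose that $x=0$ or $D=0$, and let $1\le k\le N-1$. Then $\gamma^k_a=\gamma^0_{a-k}$ for $a\ge k$, and $\gamma^k_a=B^\top PA^{k-a}x$ for $a<k$. If $D=0$, then $f_a^\top=B^\top PA^{N-a}$. So in both cases
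\[
\gamma^k=Z^khv+(Z^\top)^{N-k}f^\top x .
\]
On the other hand, \eqref{eq:blocks} gives $h_{a,N+j}=f_a^\top A^jB$ for $a<N$ and $j\ge0$. Splitting the sum that defines $\gamma^k$ at $b=N-k$ shows that $\gamma^k-hZ^kv\in\im f^\top$. Thus, if $x=0$ or $D=0$,
\begin{equation}\label{eq:comm}
(Z^kh-hZ^k)v+(Z^\top)^{N-k}f^\top x\in\im f^\top\qquad(1\le k\le N-1).
\end{equation}
In particular, $\ker\cC_N\subseteq\cK$ for every tuple.

\emph{Step 2: condition \eqref{eq:test} implies uniqueness.}
Let $\theta'$ be a tuple of order $n$ with the same $(H,F)$. Both $\ker\cC_N$ and $\ker\cC_N'$ lie in $\cK$ and have dimension at least $Nm-n$. By \eqref{eq:test}, both equal $\cK$. So $\cC_N'=T\cC_N$ for an invertible $T$. This gives $B'=TB$ and $A'T\cC_{N-1}=TA\cC_{N-1}$. Since $N-1\ge\nu$, we get $A'=TAT^{-1}$.

A change of coordinates now turns $\theta'$ into a tuple with plant $(A,B)$ and matrices $(H,T^\top F)$. Lemma~\ref{lem:weights} gives $R'=R$ and $T^\top F=F$. As $\rank F=n$, we conclude that $T=I$.

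The argument is constructive. Any matrix with $n$ rows and kernel $\cK$ yields a plant similar to $(A,B)$, as in Remark~\ref{rem:explicit}. Solving the linear equations \eqref{eq:blocks} for its weights yields its matrix $F$, and comparison with the received $F$ yields the coordinates.

\emph{Step 3: condition \eqref{eq:test} holds for some weights.}
By the theorem of Taussky and Zassenhaus \cite{taussky}, for every real square matrix $A$ there is a non-singular real symmetric $P$ with $A^\top P=PA$. Take this $P$, together with $Q=P-A^\top PA$ and any $R$. Then $D=0$ and $f_b=PA^{N-b}B$. Since $N-1\ge\nu$, the matrix $[f_1\ \cdots\ f_{N-1}]$ has rank $n$. Consequently, $\rank f=n$, and no nonzero vector of $\im f^\top$ is supported on block $0$ alone.

Let $v\in\cK$ and $x=\cC_Nv$. By \eqref{eq:comm}, all the vectors $(Z^\top)^jf^\top x$ with $0\le j\le N-1$ lie in $\im f^\top$. If $x\ne0$, the last nonzero one among them is supported on block $0$, which is impossible. Hence $\cK=\ker\cC_N$, and \eqref{eq:test} holds.

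\emph{Step 4: almost all weights.}
Put $\Omega=\det(ff^\top)I-f^\top\adj(ff^\top)f$. If $\det(ff^\top)\ne0$, then $\ker\Omega=\im f^\top$, so $\cK$ is the kernel of
\[
\col\big(\Omega(Zh-hZ),\ \dots,\ \Omega(Z^{N-1}h-hZ^{N-1})\big).
\]
This matrix is polynomial in the weights. At the weights of Step 3 it has rank $n$, and $\det(ff^\top)\neq0$. For almost all weights, therefore, $\rank F=n$ and $\dim\cK\le Nm-n$. Step 1 gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\cH_j$ be the closure of the set of matrices $h$ of all tuples of order $j$, with $\cH_0=\{I_N\otimes R\mid R=R^\top\}$. Scaling the weights shows that $\cH_j$ is closed under real multiples. Driving two plants by the same input and adding their costs shows that $\cH_i+\cH_j\subseteq\cH_{i+j}$. Since an upper bound on the rank is preserved under limits,
\begin{equation}\label{eq:rankH}
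\rank\Gamma(S^\top XS)\le n\qquad\text{for all }X\in\cH_n .
\end{equation}
Index the coordinates of $\R^{Nm}$ by pairs $(a,i)$, where $0\le a<N$ is the time and $1\le i\le m$ is the \emph{channel}. Write $S^\top e_\alpha=\sigma_\alpha e_{\pi(\alpha)}$ with $\sigma_\alpha=\pm1$. An \emph{interval} is a nonempty set of consecutive indices in one channel. A \emph{window system of deficit $j$} is a choice of one interval (window) in each channel that leaves exactly $j$ indices uncovered.

\emph{Step 1: diagonal matrices in $\cH_j$.}
We claim that a diagonal matrix that is constant on each window of a system of deficit $j$ belongs to $\cH_j$. The constants are supplied by $\cH_0$. By additivity, it remains to show that a diagonal matrix supported on the first $d$ or the last $d$ indices of a channel $i$ lies in $\cH_d$.

Take $Q=0$, $R=0$ and a diagonal $P$, so that $h=\cC_N^\top P\cC_N$. Let $U$ be the nilpotent $d\times d$ shift with $Ue_r=e_{r+1}$ for $r<d$. The plant $A=U$, $B=e_1e_i^\top$ gives the first case. For the second case, take $A=(U+tI)^{-1}$ and $B=(U+tI)^{N-1}e_1e_i^\top$. As $t\to0$, the matrix $A^aB$ tends to $U^{N-1-a}e_1e_i^\top$, as required.

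\emph{Step 2: windows are mapped onto intervals.}
Given a system of deficit $j$, let $X^0\in\cH_j$ be a diagonal matrix with $m+j$ distinct values, one for each window and one for each uncovered index. The matrix $S^\top X^0S$ is diagonal.

For a diagonal matrix $X$, the only possibly nonzero entries of $\Gamma(X)$ are in row $(a+1,i)$ and column $(a,i)$. They are the differences of consecutive diagonal entries. So $\rank\Gamma(X)$ is the number of maximal intervals on which the diagonal is constant, minus $m$. It follows that $\rank\Gamma(S^\top X^0S)\ge j$, with equality if and only if $\pi$ maps every window onto an interval. For $j=n$, equality holds by \eqref{eq:rankH}.

Call a system \emph{good} if it has deficit $n-1$ and all its windows have at least two indices. Its windows cover $Nm-n+1\ge2m+1$ indices. Any three consecutive indices of a channel lie in a window of some good system: start from windows of lengths $3,2,\dots,2$ and enlarge them.

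The windows of a good system are also mapped onto intervals. If $m\ge2$, shorten one of the other windows by one index to obtain a system of deficit $n$. If $m=1$, the window has at least three indices, so it is the union of two overlapping windows of deficit $n$.

\emph{Step 3: reduction to order one.}
Fix a good system and its matrix $X^0\in\cH_{n-1}$. Call $(a,i)$ \emph{inner} if $(a,i)$ and $(a+1,i)$ lie in the image under $\pi$ of the same window. For $X\in\cH_1$, let $\Gamma_0(X)$ be the following submatrix of $\Gamma(S^\top XS)$. Its columns are the inner indices. Its rows are the $(a+1,i)$ with $(a,i)$ inner, together with all the $(0,i)$. We claim that
\begin{equation}\label{eq:rankone}
\rank\Gamma_0(X)\le1 .
\end{equation}
By Step 2, $\Gamma(S^\top X^0S)$ has exactly $n-1$ nonzero entries. They lie in distinct rows and distinct columns, none of which is a row or column of $\Gamma_0$. Suppose that $\Gamma_0(X)$ has a nonzero $2\times2$ minor, and adjoin these $n-1$ rows and columns to it. The resulting minor of $\Gamma(S^\top(X^0+tX)S)$ has size $n+1$ and equals $\beta t^2+O(t^3)$ with $\beta\ne0$. Since $X^0+tX\in\cH_n$, this contradicts \eqref{eq:rankH}.

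\emph{Step 4: $S$ is trivial up to time reversal.}
Let $y$ have the entries $y_{(a,i)}=2^a$. Then $yy^\top\in\cH_1$, as is seen from $A=2$, $B=[1\ \cdots\ 1]$, $P=1$, $Q=0$, $R=0$. Put $\bar y=S^\top y$. Let $y_-$ and $y_+$ list the entries $\bar y_{(a,i)}$ and $\bar y_{(a+1,i)}$ over all inner $(a,i)$. Then $y_+y_+^\top-y_-y_-^\top$ is a submatrix of $\Gamma_0(yy^\top)$. It would have rank two if $y_+$ and $y_-$ were independent. So \eqref{eq:rankone} gives $y_+=\varrho\,y_-$ for a scalar $\varrho$.

On the image of each window, $\bar y$ is therefore a geometric sequence with ratio $\varrho$. Its absolute values are a rearrangement of at least two consecutive powers of $2$. Hence $\varrho=\epsilon2^\delta$ with $\epsilon,\delta\in\{1,-1\}$. This means that whenever $(a,i)$ and $(a+1,i)$ lie in a window, $\pi(a+1,i)$ is $\pi(a,i)$ moved by $\delta$ within its channel, and $\sigma_{(a+1,i)}=\epsilon\,\sigma_{(a,i)}$.

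Any three consecutive indices lie in a window of a good system, so $(\epsilon,\delta)$ is constant along each channel. A good system contains two neighbors from every channel, so $(\epsilon,\delta)$ is the same for all channels. If $\delta=1$, then $S$ is trivial.

\emph{Step 5: time reversal is impossible.}
Let $\delta=-1$. Multiplying $S$ on the right by a trivial matrix only permutes the rows and columns of $\Gamma(S^\top XS)$ and changes their signs. We may thus assume that $\pi(a,i)=(N-1-a,i)$ and that all signs are $+1$.

Take the tuple of order one with $A=2$, $B=e_1^\top$, $P=2$, $Q=-3$, $R=0$, and let $X$ be its matrix $h$. Then $Y_b=4^b+1$, so $X$ has the entries $2^{a+b}+2^{|a-b|}$ in channel $1$. With $\omega=4^{N-1}$, the entries of $\Gamma(S^\top XS)$ in column $(b,1)$ are
\[
\omega\,2^{-b-1}+2^{b+1}\ \text{ in row }(0,1),\qquad
-\tfrac34\,\omega\,2^{-a-b}\ \text{ in row }(a+1,1).
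\]
These two rows are independent on any two consecutive columns. For a good system whose first window has at least three indices, this contradicts \eqref{eq:rankone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Suppose that a tuple $\theta'$ with keys $\bR',\bP'$ generates the same pair \eqref{eq:masked}, and put $S_1=\bR(\bR')^{-1}$. Then $GS_1=\bP^{-1}\bP'G$, so every row of $S_1$ is a signed unit vector. Being invertible, $S_1$ is a signed permutation matrix, and $H'=S_1^\top HS_1$.

Conversely, let $H'=S_1^\top HS_1$ for a signed permutation matrix $S_1$. Then $GS_1$ is a row permutation of $G$, so we can take $\bR'=S_1^{-1}\bR$ and choose $\bP'$ with $\bP'G=\bP GS_1$. After reversing the order of the blocks, we conclude that an admissible $\theta'$ is consistent if and only if $h'=S^\top hS$ for some signed permutation matrix $S$.

(i) By Lemma~\ref{lem:rigid}, for each of the finitely many nontrivial $S$, some minor of size $n+1$ of $\Gamma(S^\top hS)$ is a nonzero polynomial in $\theta$. For almost all $\theta$, none of these minors vanishes, $\det D\ne0$, and $\nu=\ell$ by Lemma~\ref{lem:regular}. Fix such an admissible $\theta$, and let $\theta'$ be consistent, with $h'=S^\top hS$. Since $\rank\Gamma(h')\le n$, the matrix $S$ is trivial.

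Thus $\theta'$ has the same Hessian as a tuple \eqref{eq:twin}. That tuple is admissible and has the same $\nu$ and $D$ as $\theta$, so its threshold is $\ell+2$ by Corollary~\ref{cor:terminal}(ii). By Theorem~\ref{thm:H}(i), $(A',B')$ is similar to $(\epsilon A,BS_0)$. Conversely, every tuple \eqref{eq:twin}, in any coordinates, is consistent.

(ii) We have $N<\ell+2\le\nu+2\le N^*$. The tuples of Theorem~\ref{thm:H}(ii) generate the same pair $(\tilde H,\tilde G)$ under the true keys.
\end{proof}

\end{document}
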